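# The Limits of Average-Case Robustness to a Misspecified Discount Factor in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) recovers a reward function from a policy, and to do so it must assume a discount factor for the demonstrator. Skalse and Abate showed that any error in this assumption is ruinous for some reward function, and asked what changes when rewards are restricted or drawn from a prior. We settle this question for state-based rewards, optimising over all priors. Let $N$ be the number of states and $\Delta$ the relative error in the horizon. Once $|\Delta|\log N$ exceeds a constant, *every* prior on non-constant rewards admits a two-action environment in which Boltzmann-rational IRL, with high probability, loses at least nearly half the range of attainable returns. Both the rate and the constant $1/2$ are optimal. In particular, under the Cauchy prior the error is $O(|\Delta|\log N)$ with high probability in every environment. Light tails are exponentially worse: the Gaussian prior has threshold $N^{-1/2}$, beyond which the learnt ordering of policies can be exactly reversed. The same question also separates the Boltzmann-rational model from the maximal causal entropy model.

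## 1 Introduction

We begin with the question that motivates this article, and then describe earlier work and our results.

### 1.1 Background and Context

An IRL algorithm explains a demonstrator's policy by a reward function (Ng and Russell, 2000). The explanation depends on how heavily the demonstrator is assumed to discount the future, which is never known exactly. Skalse and Abate (2024b, Section 7.3) prove that the standard behavioural models tolerate no error at all in this parameter.

Theirs is a worst-case result, and its counterexamples are rewards dominated by a very large potential-shaping term. Two escapes therefore suggest themselves. The first is to admit only rewards that depend on the current state, a common choice when rewards are meant to transfer (Fu et al., 2018). Two such rewards differ by potential shaping only if they differ by a constant. The second is to draw the true reward from a prior and ask for accuracy with high probability. Skalse and Abate (2024b, Appendices A.5–A.6 and Section 8.2) discuss restrictions and priors, and leave their detailed analysis open.

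We take both escapes at once, and allow the most favourable prior. The question is how much misspecification can then be tolerated.

### 1.2 Related Work

The closest work is Skalse and Abate (2024b), which builds on Skalse and Abate (2023, 2024a) and on the STARC metrics of Skalse et al. (2024). We use their framework. Their lower bound holds in every non-trivial environment for some reward. Ours holds in one environment for almost all rewards, whatever the prior, and has a matching upper bound.

The loss from planning with the wrong discount factor is bounded by Petrik and Scherrer (2008) and Jiang et al. (2015). Jiang et al. (2016) and Lefebvre and Durand (2024) refine these bounds using structural parameters of the environment. For IRL, Xu et al. (2025) bound the loss from a shortened horizon, and Hong et al. (2023) bound the parameter error caused by myopia under a log-concavity assumption. These are bounds on absolute error, and they can exceed the whole difference between the best and the worst policy. We bound the error *relative* to that difference, which is the quantity that STARC metrics control. Schlaginhaufen and Kamgarpour (2024) and Villin et al. (2026) treat the complementary problem of transfer between transition functions. We know of no earlier bound on discount misspecification that is minimax over priors.

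Several of our tools come from elsewhere.

- Turner et al. (2021) study random and permuted state-based rewards, and the value of keeping options open.
- Lemma 2 is an explicit form of the familiar fact that behaviour does not identify the discount factor (Magnac and Thesmar, 2002).
- Measuring $L_1$-norms with Cauchy variables follows Indyk (2006). Randomly chosen sampling rates are used for $L_1$ embeddings by Li et al. (2021).
- Lemma 13 uses the series representation of LePage et al. (1981) and an approximation due to Pisier (1983).

### 1.3 Contributions and Structure of This Article

Sections 2 and 3 set up the problem. Section 4 gives our main result: no prior tolerates a relative horizon error above order $1/\log N$. Section 5 shows that the Cauchy prior attains this threshold, finds the threshold of the Gaussian prior, and separates the two main behavioural models. Section 6 discusses the results. All proofs are in Appendix A.

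## 2 Technical Background

This section fixes our notation.

### 2.1 Reinforcement Learning

Let $\mathcal S$ be a set of $N\ge2$ states. An *environment* consists of a finite action set $\mathcal A$, a transition function $\tau$ and an initial distribution $\mu_0$, under which every state is reachable. A reward $R(s,a,s')$ is *state-based* if it depends only on $s$. We then regard it as a vector in $\mathbb R^{\mathcal S}$, with $L_p$-norm $|R|_p$ and oscillation $\operatorname{osc}R=\max R-\min R$. A *prior* is a distribution over non-constant state-based rewards. We write $\tau V(s,a)=\mathbb E_{S'\sim\tau(s,a)}V(S')$.

For a discount factor $\gamma\in(0,1)$, the normalised return of a policy and the *range* of a reward are

$$J_R(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR(S_t,A_t,S_{t+1}),\qquad \|R\|=\max_\pi J_R(\pi)-\min_\pi J_R(\pi).$$

The range is a seminorm, and it is unchanged if policies may depend on the history. A reward is *trivial* if its range is zero. A policy is *optimal* if it takes only optimal actions in every state.

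### 2.2 Behavioural Models

For a state-based reward, consider the Bellman equation

$$V(s)=R(s)+\Psi\big(\gamma\,\tau V(s,\cdot)\big).\tag{1}$$

The *Boltzmann-rational* model takes $\Psi(q)=\max_aq_a$ and returns the policy $\pi(a\mid s)\propto\exp(\beta\gamma\,\tau V(s,a))$. The *maximal causal entropy* (MCE) model takes $\Psi(q)=\alpha\log\big(|\mathcal A|^{-1}\sum_ae^{q_a/\alpha}\big)$ and returns $\pi(a\mid s)\propto\exp(\gamma\,\tau V(s,a)/\alpha)$. Here $\alpha,\beta>0$. Both models extend to general rewards in the usual way.

We use one result from Skalse and Abate (2024b, Section 5.1). Under either model, two rewards have the same policy exactly when they differ by potential shaping and $S'$-redistribution. Such rewards have the same optimal policies, and their returns differ by a constant.

## 3 Definitions and Formalisms

We next say what is learnt under misspecification, and how its error is measured.

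### 3.1 The Learnt Reward Function

The demonstrator discounts by $\gamma_\star$, while the learner assumes $\gamma$. With horizons $h=\gamma/(1-\gamma)$ and $h_\star=\gamma_\star/(1-\gamma_\star)$, the *relative horizon error* is

$$\Delta=\frac{h_\star}{h}-1=\frac{\gamma_\star-\gamma}{\gamma(1-\gamma_\star)}.$$

We assume throughout that $|\Delta|\le1/2$.

**Definition 1.** Let $f_\gamma$ be one of the two behavioural models, with discount factor $\gamma$. A reward $R_H$, not necessarily state-based, is *learnt from* $R$ if $f_\gamma(R_H)=f_{\gamma_\star}(R)$.

**Lemma 2.** *Let $R$ be state-based, let $V$ solve (1) with $\gamma_\star$ in place of $\gamma$, and let $W=(1-\gamma_\star)V$. Then $R+\Delta W$ is learnt from $R$, and every learnt reward differs from it by potential shaping and $S'$-redistribution. Under the Boltzmann-rational model, the optimal policies of a learnt reward under $\gamma$ are the optimal policies of $R$ under $\gamma_\star$.*

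Some state-based reward therefore always fits the data perfectly, so the learner receives no warning of its mistake.

### 3.2 Comparing Reward Functions

We compare $R$ and $R_H$ under $\gamma$. This makes the error independent of which learnt reward the algorithm selects. Under any other discount factor, the learnt rewards already form a set of maximal diameter whenever actions affect transitions (Skalse and Abate, 2024b, Section 5.3).

**Definition 3.** Let $\hat R=R/\|R\|$, or $\hat R=0$ if $R$ is trivial. The *regret* of a policy and the *distance* between two rewards are

$$\operatorname{reg}_R(\pi)=\max_{\pi'}J_{\hat R}(\pi')-J_{\hat R}(\pi)\in[0,1],\qquad d(R_1,R_2)=\|\hat R_1-\hat R_2\|\in[0,2].$$

Thus $d$ is the STARC metric that uses the range both to normalise and to measure distance. We choose it because its regret bound has no constant that depends on the environment. If $R_1$ is non-trivial and $\pi$ is optimal for $R_2$, then

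$$\operatorname{reg}_{R_1}(\pi)\le d(R_1,R_2)\le 2\|R_1-R_2\|/\|R_1\|.\tag{2}$$

The first inequality holds because $J_{\hat R_2}(\pi')\le J_{\hat R_2}(\pi)$ for all $\pi'$. The second is the triangle inequality through $R_2/\|R_1\|$.

## 4 Misspecification With Arbitrary Priors

Our main result limits what any prior can achieve.

**Theorem 4.** *For every $\epsilon>0$ there is a constant $C$ with the following property. Let $\gamma,\gamma_\star\in[3/4,1)$ and*

$$|\Delta|\ge C/\log N.$$

*Then for every prior there is an environment with two actions in which, with probability at least $1-\epsilon$, every optimal policy $\pi$ of every reward learnt from $R$ under the Boltzmann-rational model satisfies*

$$\operatorname{reg}_R(\pi)\ge\tfrac12-\epsilon .$$

*The same holds for the MCE model if $\alpha$ is sufficiently small, depending on the prior and the other parameters.*

The theorem assumes no independence, symmetry or moment condition. Its proof gives a single distribution over environments that defeats *each* non-constant state-based reward with probability $1-\epsilon$. For comparison, under a prior that is symmetric about zero, acting uniformly at random has expected regret at most $1/2$.

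The construction rests on a dichotomy. Call the difference between two weighted averages of $R$ a *contrast*. If one contrast exceeds another by a factor of order $1/|\Delta|$, we can build a decision that the two discount factors resolve in opposite ways. A random choice of contrasts achieves this unless $R$ is dominated by many outliers, with the positive and negative ones in balance.

In that remaining case, we let the agent steer towards outliers through binary trees. This option is worth polynomially more than an ordinary contrast, so it stays decisive after a delay of order $\log N$ horizons. Over such a delay, an error of order $1/\log N$ per horizon compounds to a large factor.

## 5 Misspecification With Specific Priors

We now show that Theorem 4 is tight. The *Cauchy prior* and the *Gaussian prior* draw the values $R(s)$ independently from a centred Cauchy or Gaussian law of any fixed scale. Unless stated otherwise, $\epsilon>0$ is arbitrary and $C$ depends only on $\epsilon$.

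### 5.1 The Cauchy Prior

**Theorem 5.** *Under the Cauchy prior, the following hold in every environment, with any number of actions.*

1. *For either model, with probability at least $1-\epsilon$, every learnt reward satisfies $d(R,R_H)\le C|\Delta|\log N$.*
2. *For the Boltzmann-rational model with $\Delta<0$, the worst optimal policy of $R_H$ has expected regret at most $\frac12+\epsilon+C|\Delta|$.*

Part 1 shows that the rate in Theorem 4 cannot be improved, and part 2 shows the same for the constant $1/2$. To combine them, let $\mathcal L(N,\gamma,\gamma_\star)$ be the infimum over priors of the supremum over environments of the expected regret in part 2.

**Corollary 6.** *Consider any sequence of parameters with $\gamma,\gamma_\star\ge3/4$ and $\Delta\to0$. If $|\Delta|\log N\to0$, then $\mathcal L\to0$. If $|\Delta|\log N\to\infty$, then $\liminf\mathcal L\ge1/2$, and $\mathcal L\to1/2$ if also $\Delta<0$.*

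### 5.2 Priors With Finite Variance

One might expect light tails to make inference safer. The opposite is true.

**Theorem 7.** *The following hold for either model.*

1. *Under the Gaussian prior, in every environment, with probability at least $1-\epsilon$ every learnt reward satisfies $d(R,R_H)\le C|\Delta|\sqrt N$.*
2. *Let the values $R(s)$ be independent draws from an atomless law with finite variance. There is a constant $C'$, depending only on this law and $\epsilon$, such that the following holds if $\gamma\ge3/4$ and $|\Delta|\ge C'/\sqrt N$. In some environment with two actions, with probability at least $1-\epsilon$, $R$ is non-trivial and every learnt reward has the policy ordering of $-R$.*

Hence an error $\Delta$ can defeat the Gaussian prior with about $\Delta^{-2}$ states. Defeating the best prior takes $\exp\Theta(1/|\Delta|)$ states.

### 5.3 Separating the Behavioural Models

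The two models have the same ambiguity and parallel worst-case robustness (Skalse and Abate, 2024b, Section 6.2). Yet Theorem 4 holds for all $\beta$, whereas its condition on $\alpha$ is necessary.

**Proposition 8.** *Consider the MCE model, and the Cauchy prior with scale at most $\alpha(1-\gamma_\star)^2/N^2$. In every environment, with probability at least $1-\epsilon$, every learnt reward satisfies $d(R,R_H)\le C|\Delta|$.*

Such a demonstrator acts almost at random, and so places almost no value on its future choices. A Boltzmann-rational demonstrator values them in full, however noisy its own actions are. The factor $\log N$ is the cost of that valuation.

## 6 Discussion

We close with the implications and limits of these results.

### 6.1 Impact and Significance

The sensitivity found by Skalse and Abate survives a restriction to state-based rewards, and no prior removes it from the Boltzmann-rational model. A prior does, however, replace a tolerance of zero by a positive one. The best possible tolerance is $|\gamma_\star-\gamma|\asymp(1-\gamma)/\log N$, uniformly over $\gamma,\gamma_\star\ge3/4$. The gap between Cauchy and Gaussian rewards also means that experiments on randomly generated rewards may depend strongly on the tails of the generating law.

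### 6.2 Limitations and Further Work

Some restriction on the rewards is needed for a lower bound over all priors. A reward that depends only on the action, for example, has the same policy under every discount factor. It also matters that the prior is fixed before the environment. Our hard environments are artificial, and their range is small compared with $\operatorname{osc}R$. The latter is unavoidable, since (2) gives $d\le2|\Delta|\operatorname{osc}R/\|R\|$.

Our upper bounds concern regret and $d$. Other STARC metrics are equivalent to $d$ only up to constants that depend on the environment. Our lower bounds evaluate both rewards under the learner's discount factor. Finally, when $\Delta>0$ we have not determined whether the limiting regret in Corollary 6 is $1/2$ or larger.

## Appendix A Proofs

The proofs follow the order of the main text, each preceded by the lemmas it needs. A *normalised value* under a discount factor $g$ is the usual value multiplied by $1-g$.

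### A.1 The Learnt Reward Function

**Proof of Lemma 2.** Let $V'=(\gamma_\star/\gamma)V$. Then $\gamma\,\tau V'=\gamma_\star\,\tau V$, and so

$$V'(s)-\Psi(\gamma\,\tau V'(s,\cdot))=R(s)+(\gamma_\star/\gamma-1)V(s)=R(s)+\Delta W(s).$$

Thus $V'$ solves (1) for the reward $R+\Delta W$, and it produces the observed policy. The result quoted in Section 2.2 describes all other learnt rewards. Finally, the optimal actions are exactly the most probable actions of the Boltzmann-rational policy. ∎

We record some consequences. First, $(1-\gamma)V'=(1+\Delta)W$.

Second, the calculation also applies when $\Psi$ is the mean, in which case (1) evaluates the uniform policy $\pi_0$. Let $P_0$ be the transition matrix of $\pi_0$, and put

$$G=(1-\gamma_\star)(I-\gamma_\star P_0)^{-1},\qquad R'=R+\Delta GR.$$

The matrix $G$ is row-stochastic, and $GR$ is the normalised value of $\pi_0$ for $(R,\gamma_\star)$. The calculation shows that for $(R',\gamma)$, the policy $\pi_0$ has normalised value $(1+\Delta)GR$ and the same advantage function as for $(R,\gamma_\star)$.

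Third, write $W^{\max}$ for the Boltzmann-rational $W$. The MCE operator lies between the mean and the maximum, so monotonicity of (1) gives, for either model,

$$\min R\le GR\le W\le W^{\max}\le\max R.\tag{3}$$

### A.2 Misspecification With Arbitrary Priors

We take $\epsilon\le1/20$ and prove Theorem 4 with regret $\frac12-9\epsilon$, which suffices. We choose in turn a small $\eta$, a large $K$ and a large $C$, all depending only on $\epsilon$. Since $\log N\ge2C$, we may assume that $N$ is large compared with $1/\eta$ and $K$. We write $\langle f\rangle_{\mathcal X}$ for the average of $f$ over a set $\mathcal X$.

#### A.2.1 The Environment

In a *waiting state*, both actions leave the state with probability $1/h$ and otherwise stay. Under a discount factor $g$, its normalised value is $(1-z_g)R(s)+z_gw$, where $w$ is the expected normalised value after leaving. Solving the Bellman equation gives

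$$z_\gamma=\tfrac12,\qquad z_{\gamma_\star}=\frac{1+\Delta}{2+\Delta}\ge\tfrac13,\qquad \delta:=|z_\gamma-z_{\gamma_\star}|\ge|\Delta|/5 .$$

Let $\bar z=(z_\gamma+z_{\gamma_\star})/2$. The environment has two parts, entered at states $x$ and $y$.

**The switch.** Let $\nu^+,\nu^-$ be distributions on a set $Z$ of absorbing states. Let $U^+,U^-$ be sets of waiting states, which lead to $\nu^+$ and $\nu^-$ respectively. At $x$, action $\pm$ moves to a uniform state of $U^\pm$ with probability $1/(1+\bar z)$, and otherwise to a state drawn from $\nu^\mp$. Put

$$X=\langle R\rangle_{U^+}-\langle R\rangle_{U^-},\qquad Y=(\nu^+-\nu^-)\cdot R .$$

Let $\operatorname{gap}_g$ be the expected normalised value of the successor of $x$ under action $+$, minus that under action $-$.

**Lemma 9.** *If $\delta|Y|>4|X|$, then $\operatorname{gap}_\gamma$ and $\operatorname{gap}_{\gamma_\star}$ have opposite signs and $|\operatorname{gap}_\gamma|\ge\delta|Y|/8$. Otherwise $|\operatorname{gap}_\gamma|\le3|X|$.*

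*Proof.* For $g\in\{\gamma,\gamma_\star\}$ we have $(1+\bar z)\operatorname{gap}_g=(1-z_g)X+(z_g-\bar z)Y$. The two values of $z_g-\bar z$ are $\pm\delta/2$. ∎

In the first case we say that the switch *flips*.

**The forest.** Let

$$j=\lfloor\tfrac12\log_2N\rfloor,\quad m=2^j,\quad n=\Big\lfloor\frac{\eta N}{2m}\Big\rfloor,\quad L=\Big\lceil\frac{4\log(1/\epsilon)}{\delta}\Big\rceil,\quad q=(z_\gamma z_{\gamma_\star})^{L/2}.$$

For $C$ large, $L\le(\log N)/100$. Take $n$ complete binary trees of depth $j$. At an internal node the two actions select the two children, and leaves are absorbing. At $y$ there are two routes.

- The *slow* route passes through sets $E_1,\dots,E_L$ of $m$ waiting states each, entering each set at a uniform state. It then moves to a uniform root.
- The *fast* route moves to a uniform root with probability $q$, and otherwise to a uniform state of $Z$.

**The random choices.** Draw an integer $u$ uniformly from $0\le u<\lfloor\frac14\log_2N\rfloor$, and let $|U^+|=|U^-|=\lfloor\eta N2^{-u}\rfloor$. All states not used above belong to $Z$, so $|Z|\ge(1-4\eta)N$. Mark a subset $B\subseteq Z$ of size $\ell=\lceil m/\eta^2\rceil$. Assign the states of $\mathcal S$ to all these roles by a uniformly random permutation.

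Let $\upsilon$ be the uniform distribution on $Z$. With independent standard Gaussians $\xi_0,\xi_s,\xi'_s$, define

$$v=\frac1\ell\sum_{s\in B}(\xi_0+\xi_s)(\mathbf 1_s-\upsilon)+\frac1N\sum_{s\in Z}\xi_s'(\mathbf 1_s-\upsilon).$$

The entries of $v$ sum to zero, and $v\ne0$ almost surely. Let $\nu^\pm$ be its positive and negative parts, normalised to distributions. Then $Y=2\,v\cdot R/|v|_1$. We specify $\mu_0$ in Section A.2.3.

#### A.2.2 Placing an Arbitrary Reward

Fix any non-constant $R$. Adding a constant changes neither regret nor optimal policies, so assume $\sum_sR(s)=0$.

Order the states by decreasing $|R|$, and call the first $k=\lfloor\eta N/m\rfloor$ of them *big*. Write $R=R^{\rm b}+R^{\rm s}$, where $R^{\rm b}$ is the restriction of $R$ to the big states. Let $r_1\ge r_2\ge\cdots$ be the absolute values of $R^{\rm b}$, padded with zeros. Let $T^\pm$ be the averages over $\mathcal S$ of the positive and negative parts of $R^{\rm b}$. Define

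$$T=T^++T^-,\qquad a=T^--T^+=\langle R^{\rm s}\rangle_{\mathcal S},\qquad \sigma^2=\frac{|R^{\rm s}|_2^2}{N},\qquad F=|a|+\frac{\sigma}{\sqrt m}+\frac{|R|_2}{N}.$$

The numbers $T$ and $F$ are positive, and do not depend on the random choices.

Let $g\in\{\gamma,\gamma_\star\}$. A path from a root to a leaf has normalised value $\sum_{t\le j}w_tR(s_t)$, where $w_t=(1-g)g^t$ for $t<j$ and $w_j=g^j$. Let $P_g^+$ and $-P_g^-$ be the largest and smallest path values, each averaged over the trees. Put $\kappa_g=\sum_t2^tw_t\ge(2g)^j$. Since $g\sqrt2>1.06$,

$$\sum_{t\le j}2^{t/2}w_t\le18(g\sqrt2)^j\le18\,\kappa_g/\sqrt m.\tag{4}$$

**Lemma 10.** *For suitable $\eta$ and $K\ge1$, the following all hold with probability at least $1-\epsilon$.*

- (a) $|P_g^\pm/\kappa_g-T/2|\le\epsilon T+KF$ *for both signs and both values of* $g$.
- (b) $|Y|\ge F/K$.
- (c) $|X|\le K(T+F)/\log N$.
- (d) $\operatorname{err}:=|\langle R\rangle_Z|+\sum_i|\langle R\rangle_{E_i}|\le KL(T+F)$.

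*Proof.* Call an event *likely* if it fails with probability $O(\sqrt\eta)$, with an absolute implied constant. We intersect a bounded number of likely events, so a small $\eta$ gives total failure probability at most $\epsilon$. The symbol $\lesssim$ hides factors that depend only on $\eta$.

Given $u$, each set in the construction is a uniformly random subset of its size. For such a set $\mathcal X$ and any fixed $f$, sampling without replacement gives

$$\mathbb E\langle f\rangle_{\mathcal X}=\langle f\rangle_{\mathcal S},\qquad\operatorname{Var}\langle f\rangle_{\mathcal X}\le\frac{|f|_2^2}{N|\mathcal X|}.\tag{5}$$

**(a)** Fix a tree, and let $\phi(f)$ be its largest path value for the reward $f$. The expected maximum of $|R^{\rm s}|$ over the nodes of depth $t$ is at most $2^{t/2}\sigma$. By (4),

$$\mathbb E|\phi(R)-\phi(R^{\rm b})|\le18\kappa_g\sigma/\sqrt m .$$

Give each node $s$ of depth $t$ the weight $w(s)=w_t$, and let $\psi=\sum_sw(s)\max(R^{\rm b}(s),0)$, summed over the tree. If the tree has at most one big state, then $\phi(R^{\rm b})=\psi$, unless that state is the root and has negative reward. In all cases $|\phi(R^{\rm b})-\psi|\le\sum_sw(s)|R^{\rm b}(s)|$. Hence

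$$|\phi(R^{\rm b})-\psi|\le|R^{\rm b}(\text{root})|+\sum_sw(s)|R^{\rm b}(s)|\,\mathbf 1\{\text{another node of the tree is big}\}.$$

Given the big state at one node, the last event has probability at most $2mk/N\le2\eta$. The right-hand side therefore has expectation at most $T+2\eta\kappa_gT\le3\eta\kappa_gT$.

Now average $\psi$ over the trees, and apply (5) to the $n2^t$ nodes of each depth $t$. The expected distance of this average from $\kappa_gT^+$ is at most

$$\sum_t\frac{2^tw_t\,|R|_2}{\sqrt{Nn2^t}}\le\frac{18\kappa_g|R|_2}{\sqrt{Nnm}}\le\frac{36\kappa_g|R|_2}{N\sqrt\eta}.$$

Together, these bounds give $\mathbb E|P_g^+/\kappa_g-T^+|\le3\eta T+36F/\sqrt\eta$. By Markov's inequality it is likely that $|P_g^+/\kappa_g-T^+|\le3\sqrt\eta\,T+36F/\eta$. Also $|T^+-T/2|\le F$, and we may take $3\sqrt\eta\le\epsilon$. Applying the argument to $-R$ handles $P_g^-$.

**(b)** The number $n_B$ of big states in $B$ has mean $\ell k/N\in[1/(2\eta),2/\eta]$, and variance at most its mean. So it is likely that $1\le n_B\lesssim1$.

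Let $\Theta=\ell^{-1}\big(\sum_{B}R^2\big)^{1/2}$. We claim that $\sigma/\sqrt\ell\lesssim\Theta$ is likely. If $\eta\ell\sigma^2\le r_k^2$, this follows from $n_B\ge1$. Otherwise, $\sum_B(R^{\rm s})^2$ has mean $\ell\sigma^2$ and variance at most $\ell\sigma^2r_k^2\le\eta(\ell\sigma^2)^2$, and the claim follows from Chebyshev's inequality.

By (5), it is likely that $|\langle R^{\rm s}\rangle_B-a|\lesssim\sigma/\sqrt\ell$. By Cauchy–Schwarz, $|\langle R^{\rm b}\rangle_B|\le\sqrt{n_B}\,\Theta$. Since $\ell\lesssim m$, we obtain

$$F\lesssim|\langle R\rangle_B|+\Theta+|R|_2/N.\tag{6}$$

By Markov's inequality and (5), it is also likely that $\sum_ZR^2\ge|R|_2^2/2$ and $|\langle R\rangle_Z|\lesssim|R|_2/N$. For large $N$ this gives $\sum_Z(R-\langle R\rangle_Z)^2\ge|R|_2^2/4$.

Given $u$ and the permutation, $v\cdot R$ is a centred Gaussian with variance

$$\varsigma^2=(\langle R\rangle_B-\langle R\rangle_Z)^2+\frac1{\ell^2}\sum_B(R-\langle R\rangle_Z)^2+\frac1{N^2}\sum_Z(R-\langle R\rangle_Z)^2 .$$

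The third term shows that $\varsigma\ge|R|_2/(2N)\gtrsim|\langle R\rangle_Z|$. The first two show that $\varsigma\ge\max(|\langle R\rangle_B|,\Theta)-|\langle R\rangle_Z|$. Hence $\varsigma\gtrsim F$, by (6). It is likely that $|v\cdot R|\ge\eta\varsigma$. Since $\mathbb E|v|_1\le5$, it is also likely that $|v|_1\lesssim1$. Therefore $|Y|\gtrsim F$.

**(c)** Condition on $u$. The first $2^u$ states in the ordering all avoid $U^+\cup U^-$ with probability at least $1-2\eta$. In that case $X=\langle f\rangle_{U^+}-\langle f\rangle_{U^-}$, where $f$ is $R$ with those states set to zero. This difference has mean zero. We have $|U^\pm|\gtrsim N2^{-u}\ge N^{3/4}$ and $m\le\sqrt N$, so by (5) its standard deviation is at most

$$\frac{2|f|_2}{\sqrt{N|U^+|}}\lesssim FN^{-1/8}+\chi_u,\qquad\text{where }\chi_u=\frac1N\Big(2^u\sum_{i>2^u}r_i^2\Big)^{1/2}.$$

It is thus likely that $|X|\lesssim FN^{-1/8}+\chi_u$. Splitting into dyadic blocks gives $\sum_{i>2^u}r_i^2\le\sum_{p\ge u}2^pr_{2^p}^2$, and hence

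$$N\sum_{u\ge0}\chi_u\le\sum_{p\ge0}2^{p/2}r_{2^p}\sum_{u\le p}2^{u/2}\le4\sum_{p\ge0}2^pr_{2^p}\le8\sum_ir_i=8NT.$$

As $u$ is uniform on $\lfloor\frac14\log_2N\rfloor$ values, it is likely that $\chi_u\lesssim T/\log N$.

**(d)** By (5), $\mathbb E|\langle R\rangle_{E_i}|\le T+|a|+\sigma/\sqrt m\le T+F$ and $\mathbb E|\langle R\rangle_Z|\le2F$. Apply Markov's inequality. ∎

#### A.2.3 Proof of Theorem 4

Under $g$, the two routes from $y$ multiply the value of the forest by $z_g^L$ and by $q$. They also add offsets, which differ by at most $\operatorname{err}$. Let $c_g=\max(z_g^L,q)\ge3^{-L}$.

The smaller multiplier is at most $\epsilon c_g$, because the larger exceeds it by a factor of at least $(1+\delta)^{L/2}\ge1/\epsilon$. Since $q$ lies strictly between $z_\gamma^L$ and $z_{\gamma_\star}^L$, *the route with the larger multiplier under $\gamma$ has the smaller multiplier under $\gamma_\star$.*

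Put $\Lambda=24K^2/\epsilon$. Let $\mu_0$ be supported on $x$ and $y$, with masses proportional to $\Lambda/\delta$ and $1/(c_\gamma\kappa_\gamma)$. All states are then reachable, and the law of the environment does not depend on $R$. Up to a positive affine map, $J_R$ equals

$$\frac\Lambda\delta\,(\text{normalised value after }x)+\frac1{c_\gamma\kappa_\gamma}\,(\text{normalised value after }y).$$

The two terms depend on disjoint sets of decisions. Their ranges $\rho_x$ and $\rho_y$ therefore add, as do a policy's losses in them.

Assume the conclusions of Lemma 10. We have $\kappa_g\ge(3/2)^j\ge\frac23N^{0.29}$ and $3^L\le N^{0.02}$. So (d) gives $\operatorname{err}\le\epsilon c_g\kappa_g(T+F)$ for large $N$. With (a), this yields

$$\rho_y\le\frac{|P_\gamma^+|+|P_\gamma^-|}{\kappa_\gamma}+\epsilon(T+F)\le(1+3\epsilon)T+3KF.\tag{7}$$

Let $\pi$ be optimal for a learnt reward. By Lemma 2, it is optimal for $R$ under $\gamma_\star$. If the switch flips, then $\pi$ loses all of $\rho_x$. Recall that $\delta\log N\ge C/5$, which we may take as large as we like.

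*Case 1: $KF\ge\epsilon T$.* Then $T+F\le2KF/\epsilon$, so (b) and (c) give

$$4|X|\le\frac{8K^2F}{\epsilon\log N}<\frac{\delta F}K\le\delta|Y|.$$

The switch flips, and $\rho_x\ge\Lambda|Y|/8\ge3KF/\epsilon\ge\rho_y$ by Lemma 9 and (7). The regret is at least $1/2$.

*Case 2: $KF<\epsilon T$.* Then $F\le T$ and $P_g^+\ge(\frac12-2\epsilon)\kappa_gT$. Under $g$, the best value on the route with the larger multiplier exceeds the best value on the other route by at least

$$(1-\epsilon)c_gP_g^+-\operatorname{err}\ge(\tfrac12-5\epsilon)\,c_g\kappa_gT>0.$$

Taking $g=\gamma_\star$ determines the route of $\pi$. Taking $g=\gamma$ then shows that $\pi$ loses at least $(\frac12-5\epsilon)T$ in the second term. Also $\rho_y\le(1+6\epsilon)T$, by (7).

If the switch flips, the first term adds equally to the loss and to the range. If it does not, then $\rho_x\le3\Lambda|X|/\delta\le6\Lambda KT/(\delta\log N)\le\epsilon T$. Either way, the regret is at least $(\frac12-5\epsilon)/(1+7\epsilon)\ge\frac12-9\epsilon$.

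We have shown that, for each non-constant $R$, the conclusion holds with probability at least $1-\epsilon$ over the environment. Given any prior, Fubini's theorem supplies one environment in which it holds with probability at least $1-\epsilon$ over $R$.

For the MCE model, keep this environment. As $\alpha\to0$ we have $W\to W^{\max}$, so the optimal $Q$-function of $R+\Delta W$ converges to that of $R+\Delta W^{\max}$. For $\alpha$ below a positive threshold depending on $R$, every optimal action of the former is therefore optimal for the latter. This threshold exceeds some fixed $\alpha_0>0$ with probability at least $1-\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

### A.3 A Bound for Every Reward Function

Let $\omega^\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(S_t=s)$, so that $J_f(\pi)=\omega^\pi\cdot f$ for state-based $f$. Let $D=\frac12\max_{\pi,\pi'}|\omega^\pi-\omega^{\pi'}|_1$. We first show that states with a large local range are rarely visited.

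**Lemma 11.** *Let $\Xi(s)$ be the range of a reward $f$ when the initial state is $s$. Then $\omega^\pi(\Xi>\lambda)\le\|f\|/\lambda$ for all $\pi$ and all $\lambda>0$.*

*Proof.* Let $\vartheta\le\infty$ be the first time at which $\pi$ reaches $\{\Xi>\lambda\}$. Then $\omega^\pi(\Xi>\lambda)\le\mathbb E\gamma^\vartheta$. Follow $\pi$ until time $\vartheta$, and then follow either the best or the worst policy for $f$. The two returns differ by $\mathbb E[\gamma^\vartheta\,\Xi(S_\vartheta)]\ge\lambda\,\mathbb E\gamma^\vartheta$, and this difference is at most $\|f\|$. ∎

**Lemma 12.** *For either model, every state-based $R$ and every $\theta\in(0,1/2]$,*

$$\|W\|\le\|GR\|+2\theta D\operatorname{osc}R+4\theta^{-|\Delta|}\log(1/\theta)\big(\|R\|+|\Delta|\,\|GR\|\big).$$

*Proof.* Let $O=W-GR$ and $O^{\max}=W^{\max}-GR$. By (3), $0\le O\le O^{\max}\le\operatorname{osc}R$. Let $\Xi$ be as in Lemma 11 for $f=R'$.

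Fix a state $s$ and a policy $\pi$ that is optimal for $(R,\gamma_\star)$. Run $\pi$ from $s$, and let $a_t$ be the expectation of the advantage function of $\pi_0$ at $(S_t,A_t)$. By Section A.1, this function is the same for $(R,\gamma_\star)$ and $(R',\gamma)$.

The performance difference identity (Kakade and Langford, 2002) says that the value of any policy, minus that of $\pi_0$, is its expected discounted sum of these advantages. Applied to $(R,\gamma_\star)$, it gives

$$O^{\max}(s)=(1-\gamma_\star)\sum_{t\ge0}\gamma_\star^ta_t.$$

Now apply it to $(R',\gamma)$, and to the two policies that change from $\pi$ to $\pi_0$ at times $t_1$ and $t_2$. This gives

$$(1-\gamma)\sum_{t_1\le t<t_2}\gamma^ta_t\le\Xi(s).\tag{8}$$

Let $t_0$ be the least integer with $\gamma_\star^{t_0}\le\theta$. The terms with $t\ge t_0$ contribute $\gamma_\star^{t_0}\,\mathbb E\,O^{\max}(S_{t_0})\le\theta\operatorname{osc}R$ to $O^{\max}(s)$.

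For $t<t_0$, the weights $(\gamma_\star/\gamma)^t$ are at most $\theta^{-|\Delta|}$, because $\log(\gamma_\star/\gamma)\le|\Delta|(1-\gamma_\star)\le|\Delta|\log(1/\gamma_\star)$. They are also monotone in $t$. They therefore form a non-negative combination of indicators of intervals, with coefficients summing to at most $\theta^{-|\Delta|}$. Using (8) and $(1-\gamma_\star)/(1-\gamma)\le2$, we get

$$O\le2\theta^{-|\Delta|}\,\Xi+\theta\operatorname{osc}R.$$

By Lemma 11, every policy $\pi_1$ satisfies $\omega^{\pi_1}(O>\lambda)\le4\theta^{-|\Delta|}\|R'\|/\lambda$ for $\lambda\ge2\theta\operatorname{osc}R$. For smaller $\lambda$ we use the definition of $D$. Hence, for any two policies,

$$(\omega^{\pi_1}-\omega^{\pi_2})\cdot O=\int_0^{\operatorname{osc}R}(\omega^{\pi_1}-\omega^{\pi_2})(O>\lambda)\,\mathrm d\lambda\le2\theta D\operatorname{osc}R+4\theta^{-|\Delta|}\log(1/\theta)\,\|R'\|.$$

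The lemma follows from $W=GR+O$ and $R'=R+\Delta GR$. ∎

### A.4 Misspecification With Specific Priors

It remains to control $\|GR\|$. For the Cauchy prior, averaging by $G$ costs only a constant, in any seminorm.

**Lemma 13.** *For every $\epsilon>0$ there is a $K$ such that, for every seminorm on $\mathbb R^{\mathcal S}$ and every row-stochastic matrix $G$, the Cauchy prior satisfies $\|GR\|\le K\|R\|$ with probability at least $1-\epsilon$.*

*Proof.* Take the scale to be $1$, and pass to the quotient by the kernel of the seminorm. Let $p_s=\|\mathbf 1_s\|$. Unless the seminorm vanishes, we may assume $\sum_sp_s=1$. For $p_s>0$, let $v_s=\mathbf 1_s/p_s$, which is a unit vector.

Let $(S,S')$ take the value $(s,s')$ with probability $p_sG(s,s')$. Put $p'_{s'}=\mathbb P(S'=s')$ and $v'_{s'}=\mathbb E[v_S\mid S'=s']$. Then $\|v'_{s'}\|\le1$ and, omitting terms of weight zero,

$$R=\sum_sp_sR(s)\,v_s,\qquad GR=\sum_{s'}p'_{s'}R(s')\,v'_{s'}.$$

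Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\xi_i$ be independent uniform signs. The series $\sum_i\xi_i/\Gamma_i$ converges almost surely to a fixed multiple $c_0>0$ of a standard Cauchy variable (LePage et al., 1981). With independent copies $(S_i,S_i')$ of $(S,S')$, define

$$X=\sum_i\frac{\xi_i}{\Gamma_i}v_{S_i},\qquad X'=\sum_i\frac{\xi_i}{\Gamma_i}v'_{S'_i}.$$

The marks $S_i$ split the process into independent Poisson processes of rates $p_s$, so $X$ has the law of $c_0R$. Likewise $X'$ has the law of $c_0GR$.

Following Pisier (1983), define $X_0$ and $X_0'$ by replacing $\Gamma_i$ with $i$. Both $\|X-X_0\|$ and $\|X'-X_0'\|$ are at most $\sum_i|1/\Gamma_i-1/i|$. This sum has a universal law, and it is almost surely finite since $\Gamma_i=i+O(i^{2/3})$ almost surely.

The vector $X_0'$ is the conditional expectation of $X_0$ given all $\xi_i$ and $S_i'$. Hence $\mathbb E\|X_0'\|\le\mathbb E\|X_0\|=:\mu$. Resampling the $i$th term changes either norm by at most $2/i$, so both norms have variance at most $4$ by the Efron–Stein inequality. There is therefore a $K_0$, depending only on $\epsilon$, such that each of

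$$\|X\|\ge\mu-K_0,\qquad\|X'\|\le\mu+K_0$$

holds with probability at least $1-\epsilon/3$.

Next, condition on everything except $\Gamma_1$. Then $\Gamma_1$ is uniform on $(0,\Gamma_2)$, so $1/\Gamma_1$ has density at most $\Gamma_2$. As $v_{S_1}$ is a unit vector, the event $\|X\|\le r$ confines $1/\Gamma_1$ to an interval of length $2r$. Thus $\mathbb P(\|X\|\le r)\le2r\,\mathbb E\Gamma_2=4r$, and $\|X\|\ge\epsilon/12$ with probability at least $1-\epsilon/3$.

These three statements concern only the separate laws of $X$ and $X'$, so they hold for $c_0R$ and $c_0GR$. A union bound gives the lemma with $K=1+24K_0/\epsilon$. ∎

In the remaining upper bounds we assume $D>0$, since otherwise $R$ and $R+\Delta W$ are both trivial. We allow failure probability $O(\epsilon)$, and $\lesssim$ now hides factors depending only on $\epsilon$. By Lemma 2 and (2),

$$d(R,R_H)\le2|\Delta|\,\|W\|/\|R\|.\tag{9}$$

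**Proof of Theorem 5.** *Part 1.* We may assume $|\Delta|\log N\le1$, since $d\le2$. Let $r$ be the scale of the prior. For policies attaining $D$, the variable $(\omega^\pi-\omega^{\pi'})\cdot R$ is Cauchy with scale $2Dr$. This fact, a union bound over the states, and Lemma 13 show that with probability at least $1-3\epsilon$,

$$\|R\|\ge2Dr\epsilon,\qquad\operatorname{osc}R\le2rN/\epsilon,\qquad\|GR\|\lesssim\|R\|.\tag{10}$$

Then $D\operatorname{osc}R\lesssim N\|R\|$. Lemma 12 with $\theta=1/N$ gives $\|W\|\lesssim\|R\|\log N$, and (9) concludes.

*Part 2.* Let $\pi$ be optimal for $R_H=R+\Delta W$. Since $\Delta<0$ and $W\ge GR$, we have $R'\ge R_H$ pointwise. By Section A.1,

$$J_{R'}(\pi)\ge J_{R_H}(\pi)=(1+\Delta)\,\mu_0\cdot W\ge(1+\Delta)\,\mu_0\cdot GR=J_{R'}(\pi_0).$$

Hence $J_R(\pi_0)-J_R(\pi)\le\|R'-R\|=|\Delta|\,\|GR\|$. By Lemma 13, with probability at least $1-\epsilon$, every such $\pi$ has $\operatorname{reg}_R(\pi)\le\operatorname{reg}_R(\pi_0)+K|\Delta|$. Finally, $\operatorname{reg}_R(\pi_0)+\operatorname{reg}_{-R}(\pi_0)\le1$ and the prior is symmetric, so $\mathbb E\operatorname{reg}_R(\pi_0)\le1/2$. ∎

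**Proof of Corollary 6.** Theorem 5 and (2) give $\mathcal L\le\epsilon+C|\Delta|\log N$, and also $\mathcal L\le\frac12+\epsilon+C|\Delta|$ when $\Delta<0$. Theorem 4 gives $\mathcal L\ge(1-\epsilon)(\frac12-\epsilon)$ once $|\Delta|\log N\ge C$. Take limits, and then let $\epsilon\to0$. ∎

**Proof of Theorem 7.** *Part 1.* We may assume $|\Delta|\sqrt N\le1$. The events below are unaffected by scaling, so we describe them for unit variance.

Let $\varsigma=\max_{\pi,\pi'}|\omega^\pi-\omega^{\pi'}|_2\ge2D/\sqrt N$. Using a pair that attains this maximum, $\|R\|\ge\epsilon\varsigma$ with probability at least $1-\epsilon$. The range is $\varsigma$-Lipschitz for $|\cdot|_2$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\|R\|\le\varsigma^2$. With probability at least $1-2\epsilon$ we therefore have $\mathbb E\|R\|\le\|R\|+\varsigma/\sqrt\epsilon\lesssim\|R\|$.

Each row of $G$ has $L_2$-norm at most $1$, so $GG^\top\preceq NI$. Thus $\sqrt N R$ has the law of $GR$ plus an independent centred Gaussian vector, and Jensen's inequality gives $\mathbb E\|GR\|\le\sqrt N\,\mathbb E\|R\|$. Also $\mathbb E\operatorname{osc}R\le2N$. By Markov's inequality, with probability at least $1-4\epsilon$,

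$$\|GR\|\lesssim\sqrt N\,\|R\|,\qquad D\operatorname{osc}R\lesssim N^{3/2}\|R\|.$$

Lemma 12 with $\theta=N^{-3/2}$ now gives $\|W\|\lesssim(\sqrt N+\log N)\|R\|$, and (9) concludes.

*Part 2.* Use the switch alone, starting at $x$. Let $Z$ consist of two states, with $\nu^\pm$ the corresponding point masses. Divide the remaining states as evenly as possible between $U^+$ and $U^-$.

The law has finite variance and no atoms. So there are $c_1,c_2>0$, depending only on the law and $\epsilon$, such that $|X|\le c_1/\sqrt N$ and $|Y|\ge c_2$ with probability at least $1-\epsilon$. For large $C'$, the switch then flips.

Only the action at $x$ affects transitions, so at all other states (1) gives the ordinary value under both models. The returns of $R$ and $R+\Delta W$ are affine in $\pi(+\mid x)$. The first slope has the sign of $\operatorname{gap}_\gamma$. Since $\gamma\,\tau V'=\gamma_\star\,\tau V$, the second has the sign of $\operatorname{gap}_{\gamma_\star}$. These signs are opposite by Lemma 9. ∎

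**Proof of Proposition 8.** Hoeffding's lemma says that the MCE operator satisfies

$$\Psi(q)\le|\mathcal A|^{-1}\sum_aq_a+\frac{(\max q-\min q)^2}{8\alpha}.$$

By (3), $\operatorname{osc}V\le\operatorname{osc}R/(1-\gamma_\star)$. Hence $V\le R+\gamma_\star P_0V+c$, where $c=(\operatorname{osc}R)^2/(8\alpha(1-\gamma_\star)^2)$. Applying $G$ gives $0\le W-GR\le c$, and so $\|W\|\le\|GR\|+Dc$. On the event (10),

$$\frac{Dc}{\|R\|}\le\frac{rN^2}{4\alpha\epsilon^3(1-\gamma_\star)^2}\le\frac1{4\epsilon^3}.$$

Thus $\|W\|\lesssim\|R\|$, and (9) concludes. ∎
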